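# Uniform Tightness of the LMI Test for $\mathcal D$-Stability of Polynomial Matrices in Regularly Described Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henrion, Bachelier and Šebek test whether the zeros of a square polynomial matrix lie in a region $\mathcal D$ by relaxing a non-convex problem of value $\mu$ into an LMI problem of value $\nu$. They show that $\mu>0$ if and only if $\nu>0$. We prove that
$$\delta^{C/\delta^2}\mu\le\nu\le\mu$$
for every matrix size and every degree, with $C$ an absolute constant, provided that the description of $\mathcal D$ is $\delta$-regular. This is a local covering condition at scale $\delta$, which also requires the complement of $\mathcal D$ to have interior points. Subject to that requirement and to a proviso at infinity, it holds for some $\delta$ for all finite unions of disks and half-planes. It also holds for a suitable description of every bounded region given by one polynomial inequality with non-singular boundary. The dependence on $\delta$ is optimal up to the value of $C$, and without regularity $\mu/\nu$ can be unbounded.

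**Keywords**

Polynomial Matrix, $\mathcal D$-stability, LMI, Stability Radius, Spectral Set.

## 1 Introduction

The transient behavior of a linear system is governed by the zeros of a polynomial matrix $A(s)$, and many specifications ask that these zeros lie in a region $\mathcal D$. In [11], this property is expressed as $\mu>0$, where $\sqrt\mu$ is the infimum of the smallest singular value of $A(s)$ outside $\mathcal D$. Dropping a rank constraint gives a Linear Matrix Inequality (LMI) problem of value $\nu\le\mu$. The main theorem of [11] states that the relaxation preserves positivity, for a class of regions that need be neither convex nor connected.

That theorem does not say how large $\nu$ is. Its proof uses a basis of eigenvectors, whose conditioning is not controlled. Yet $\sqrt\mu$ is a stability radius [9], and $\sqrt\nu$ is the part of it that the LMI certifies. One would like a tightness factor, in the spirit of [4], that does not deteriorate with the size or the degree of $A(s)$. Earlier work related to this question falls into three groups.

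- Lossless LMI conditions are known for a single disk or half-plane, and for an arc of a circle or line. They come from the Kalman-Yakubovich-Popov lemma and its generalizations [7, 13].
- For unions and intersections of regions, nominal tests and sufficient conditions for robust stability are given in [1, 12].
- In operator theory, an intersection of $k$ spectral disks is a complete $K$-spectral set with $K\le k+k(k-1)/\sqrt3$ [2]. The numerical range is a complete $(1+\sqrt2)$-spectral set [6]. The latter constant has recently been lowered to $2$, see [14, 15] for scalar functions, [16] for matrix functions and [5] for related sets. Finite-dimensional contractive realizations on intersections of disks are constructed in [3].

The third group is the closest to our problem, but it concerns operators defined on a whole Hilbert space. A feasible point of the LMI provides only a linear relation, which is in general defined on a proper subspace. This changes the answer: for three disks the constant of [2] is universal, whereas $\mu/\nu$ can be arbitrarily large (Section 5.1). We know of no earlier bound on $\mu/\nu$, uniform in size and degree, even for a general fixed union of disks.

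This paper provides such a bound, without enlarging the LMI.

- If the description of $\mathcal D$ is $\delta$-regular, then $\nu\ge\delta^{C/\delta^2}\mu$. Repeated zeros, zeros at infinity and polynomial weights are allowed.
- The bound is optimal up to the value of $C$, already for scalar polynomials and unions of disks.
- Some non-regular descriptions allowed in [11] admit no bound of the form $\nu\ge c\mu$ with $c>0$.

Section 2 states the problem. Section 3 defines regularity and gives criteria for it. The main result is proved in Section 4, and Section 5 contains examples.

**Notations:** The star denotes the conjugate transpose, $\mathrm j$ is the imaginary unit and $\|\cdot\|$ is a Hilbert space norm or an operator norm. The Riemann sphere $\mathbb S=\mathbb C\cup\{\infty\}$ carries the metric $2|ds|/(1+|s|^2)$, with distance $\operatorname{dist}$. A *cap* is an open ball for this distance. We write $\bar\partial=\partial/\partial s^\star$. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. Two quantities are *comparable* if their ratio lies between two such constants.

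## 2 Problem Statement

As in [11], the complement of $\mathcal D$ is
$$\mathcal D^C=\{s\in\mathbb C:B(s)\succeq0\},\qquad B(s)=B^{00}+B^{10}s+B^{01}s^\star+B^{11}ss^\star,\tag{1}$$
where $B(s)$ is Hermitian of size $k$. We call $B$ a *description* of $\mathcal D$.

Let $A(s)=\sum_{i=0}^dA_is^i$ be a non-singular $n\times n$ polynomial matrix, with $d\ge1$. Let $N(s)=\sum_{i=0}^dN_is^i$ be an $m\times n$ weight with full column rank at every point of $\mathcal D^C$. Define
$$\mu=\inf\{\|A(s)v\|^2:\ s\in\mathcal D^C,\ \|N(s)v\|=1\}.\tag{2}$$
Thus $\mu>0$ exactly when $A(s)$ is invertible on $\mathcal D^C$ and $NA^{-1}$ is bounded there. If $\mathcal D^C$ is bounded, this just means that the finite zeros of $A(s)$ lie in $\mathcal D$.

A vector $v$ with $\|N(s)v\|=1$ is annihilated by $A(s)+\Delta N(s)$ for some $\Delta$ of norm $\|A(s)v\|$, and for no $\Delta$ of smaller norm. Hence $\sqrt\mu$ is the *complex stability radius*: the infimum of $\|\Delta\|$ over complex matrices $\Delta$ for which $A+\Delta N$ is singular somewhere in $\mathcal D^C$.

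Put $\mathcal A=[A_0\ \cdots\ A_d]$, $\mathcal N=[N_0\ \cdots\ N_d]$, $\mathcal Q=[I_{dn}\ \ 0]$ and $\mathcal P=[0\ \ I_{dn}]$, each with $(d+1)n$ columns, and
$$F(X)=B^{00}\otimes\mathcal QX\mathcal Q^\star+B^{10}\otimes\mathcal PX\mathcal Q^\star+B^{01}\otimes\mathcal QX\mathcal P^\star+B^{11}\otimes\mathcal PX\mathcal P^\star .$$
The LMI relaxation of (2) is
$$\nu=\inf\{\operatorname{Trace}\mathcal A^\star\mathcal AX:\ F(X)\succeq0,\ X\succeq0,\ \operatorname{Trace}\mathcal N^\star\mathcal NX=1\}.\tag{3}$$

For $N=I_n$ this is problem (13) of [11], normalized as in Remark 1 there. The choice $\mathcal N=I$ allows all coefficients of $A(s)$ to be perturbed. We seek a lower bound on $\nu/\mu$ that depends on $B$ alone.

## 3 Stability Regions

### 3.1 Regular Descriptions

Let $\mathcal K$ be the closure of $\mathcal D^C$ in $\mathbb S$, and assume that it has interior points. Put $B(\infty)=B^{11}$. For $u\in\mathbb C^k$, the set
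$$\{s\in\mathbb S:u^\star B(s)u<0\}$$
is either empty or an open disk of the sphere that does not meet $\mathcal K$. We call these disks *admissible*.

An open set $U\subset\mathbb S$ is *good* if there is a point $\zeta\notin U\setminus\mathcal K$ such that $U\setminus\mathcal K$ is covered by admissible disks whose closures contain $\zeta$. Open subsets of good sets are good.

**Definition 1** *Let $0<\delta\le1/2$. The description $B$ is $\delta$-regular if $\mathcal K$ contains a cap of radius $\delta$ and every cap of radius $\delta$ is good. It is regular if it is $\delta$-regular for some $\delta$.*

### 3.2 Union of Regions

**Lemma 1** *Suppose that $\mathcal D^C$ has interior points, and that $B^{11}\not\succeq0$ if $\mathcal D^C$ is bounded. Suppose also that each $z\in\partial\mathcal K$ has a neighborhood in which one of the following holds.*

1. *The set $\mathbb S\setminus\mathcal K$ is covered by admissible disks whose closures contain $z$.*
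2. *The set $\mathcal K$ is defined by $B_0(s)\succeq0$ for a principal submatrix $B_0$ of $B$, and some directional derivative of $B_0$ at $z$ is positive definite on $\ker B_0(z)$. At $z=\infty$, this refers to $|t|^2B_0(1/t)$ at $t=0$.*

*Then $B$ is regular.*

**Proof** By the Lebesgue number lemma, it suffices to find a good neighborhood of each $z\in\mathbb S$. This is trivial if $z\in\operatorname{int}\mathcal K$. If $z\notin\mathcal K$, then $z$ lies in an admissible disk, and this disk is good with $\zeta$ on its boundary. In case 1, take $\zeta=z$.

In case 2, let $\omega$ be the direction and put $\zeta=z-\tau\omega$. For small $\tau>0$, the matrix $B_0(\zeta)$ is negative definite on $\ker B_0(z)$. Let $s\notin\mathcal K$ be close to $z$, and let $u$ be a unit eigenvector of $B_0(s)$ for a negative eigenvalue. Since $B_0(z)\succeq0$, the vector $u$ is close to $\ker B_0(z)$. Its admissible disk therefore contains both $s$ and $\zeta$. A small neighborhood of $z$ that excludes $\zeta$ is good. □

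Unions of regions are described by block diagonal matrices $B$. Case 1 covers every finite union of disks, disk exteriors and half-planes whose complement has interior points, whatever the crossings and tangencies. If the complement is bounded, one member of the union must be a disk exterior. This can be arranged without changing $\mathcal D$, by the truncation of [11, Section 3.4].

Case 2 applies to a block having a positive definite principal submatrix whose Schur complement is a scalar with non-zero gradient at $z$. Indeed, the kernel is then a line, on which the derivative of the block is a positive multiple of the derivative of that scalar. The ellipses of [11] are of this kind. Case 2 also applies where several such boundaries meet, provided that their outward normals lie in an open half-plane.

### 3.3 $\Omega$-Regions

Although (1) is only quadratic, it can describe all the polynomial regions of Gutman and Jury [10].

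**Lemma 2** *For every real polynomial $f$ in $\operatorname{Re}s$ and $\operatorname{Im}s$, the region $\{f<0\}$ has a description of the form (1). If the region is bounded and $\nabla f\ne0$ on its boundary, the description can be chosen regular.*

**Proof** See the Appendix. □

## 4 Tightness of the LMI Formulation

Section 4.1 turns a feasible point of (3) into a rational identity, in which a vector $y$ has to be bounded. Section 4.2 builds a functional calculus that is valid locally. Section 4.3 uses it to continue the identity across $\partial\mathcal K$, up to a residual. Section 4.4 bounds the residual on the whole sphere, and then bounds $y$. The theorems follow in Section 4.5, and the dual form in Section 4.6.

In Sections 4.1 to 4.4, $B$ is $\delta$-regular and $\mu>0$.

### 4.1 From the LMI to a Linear Relation

Let $X$ be feasible in (3), and let $\gamma>\operatorname{Trace}\mathcal A^\star\mathcal AX$. Factor $X/\gamma=WW^\star$, and split $W$ into blocks $W_0,\dots,W_d$ of $n$ rows each. The rows belong to a finite-dimensional space $H$ of row vectors, with inner product $\langle h,h'\rangle=hh'^\star$. Operators on $H$ act componentwise on $H^n$ and $H^m$. Put
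$$x=\mathcal AW\in H^n,\qquad y=\sqrt\mu\,\mathcal NW\in H^m,\qquad G=\sqrt\mu\,NA^{-1}.$$
Then $G$ has no pole on $\mathcal K$, and
$$\|x\|\le1,\qquad\|y\|^2=\mu/\gamma,\qquad\|G(s)\|\le1\quad(s\in\mathcal K).\tag{4}$$

Consider the subspace
$$\mathcal V=\{(\xi\mathcal QW,\ \xi\mathcal PW):\xi\in\mathbb C^{1\times dn}\}\subset H\times H.$$
Test $F(X)\succeq0$ on $u\otimes\xi^\star$ and write $b^{ef}=u^\star B^{ef}u$. This gives
$$b^{00}\|h\|^2+b^{10}\langle h',h\rangle+b^{01}\langle h,h'\rangle+b^{11}\|h'\|^2\ge0\qquad\text{for all }(h,h')\in\mathcal V.\tag{5}$$
We regard $\mathcal V^m$ as a subspace of $H^m\times H^m$.

**Lemma 3** *There is a rational function $(q(s),p(s))$ with values in $\mathcal V^m$ such that*
$$sq(s)-p(s)=G(s)x-y,\tag{6}$$
*and $(1+|s|^2)(\|q(s)\|^2+\|p(s)\|^2)$ is bounded near $\mathcal K$.*

**Proof** For $0\le i<d$, let $A^{[i]}(s)=\sum_{l>i}A_ls^{l-i-1}$, and define $N^{[i]}$ likewise. Telescoping gives
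$$A(s)W_0-\mathcal AW=\sum_iA^{[i]}(s)(sW_i-W_{i+1}),$$
and the same identity holds for $N$. Set $E_i=\sqrt\mu\,N^{[i]}-GA^{[i]}$. Since $\sqrt\mu\,N=GA$, the pair $(q,p)=\sum_iE_i\,(W_i,W_{i+1})$ satisfies (6). It has no finite pole on $\mathcal K$. If $\infty\in\mathcal K$, then $G$ is bounded near $\infty$, and
$$E_i(s)=-\sum_{l\le i}\big(\sqrt\mu\,N_l-G(s)A_l\big)s^{l-i-1}=O(1/s).\qquad\square$$

From now on we use only (4), (5) and Lemma 3. These properties are invariant under rotations of the sphere. To see this, let $|\alpha|^2+|\beta|^2=1$ and substitute
$$s=\frac{\alpha\tilde s+\beta}{\alpha^\star-\beta^\star\tilde s},\qquad h'=\alpha\tilde h'+\beta\tilde h,\qquad h=\alpha^\star\tilde h-\beta^\star\tilde h'.$$
The inequalities (5) become those of the rotated disks, and $sh-h'=(\tilde s\tilde h-\tilde h')/(\alpha^\star-\beta^\star\tilde s)$. Dividing the transformed pair $(q,p)$ by $\alpha^\star-\beta^\star\tilde s$ restores (6), and leaves the bounded quantity of Lemma 3 unchanged.

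We may therefore assume that $\mathcal K$ contains the cap of radius $\delta$ about $\infty$. Every admissible disk is then a bounded disk $\{|s-s_0|<r\}$, for which (5) reads
$$\|h'-s_0h\|\ge r\|h\|\qquad\text{for all }(h,h')\in\mathcal V.\tag{7}$$
Moreover $q(\infty)=p(\infty)=0$, so that
$$\lim_{s\to\infty}sq(s)=G(\infty)x-y.\tag{8}$$

### 4.2 Local Functional Calculus

We use the theorem of Crouzeix and Palencia [6] in its complete form. *If $T$ is a square matrix and $\Phi=[\Phi_{il}]$ is a matrix function holomorphic near the numerical range of $T$, then $\|[\Phi_{il}(T)]\|$ is at most $1+\sqrt2$ times the maximum of $\|\Phi\|$ on that numerical range.*

Let $\zeta\in\mathbb C$ lie in the closure of some admissible disk. Let $\mathcal K_\zeta$ consist of $\zeta$ and of all points of $\mathbb S$ that lie in no admissible disk whose closure contains $\zeta$. This compact set contains $\mathcal K$.

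**Lemma 4** *There is a unital homomorphism $\theta$ from the functions holomorphic near $\mathcal K_\zeta$ to the operators on $H$, with the following properties.*

1. *When applied entrywise to a matrix function, $\|\theta(\Phi)\|\le3\max_{\mathcal K_\zeta}\|\Phi\|$.*
2. *For $s\notin\mathcal K_\zeta$, the operator $L(s)=\theta\big(\lambda\mapsto(s-\lambda)^{-1}\big)$ satisfies*
$$L(s)(sh-h')=h\qquad\text{for all }(h,h')\in\mathcal V.\tag{9}$$

**Proof** For $(h,h')\in\mathcal V$ put $e=h'-\zeta h$. These vectors form a subspace $H_0$, with orthogonal projector $\Pi$. For an admissible disk with $|s_0-\zeta|\le r$, inequality (7) becomes
$$\|e\|^2-2\operatorname{Re}\big((s_0-\zeta)\langle h,e\rangle\big)\ge(r^2-|s_0-\zeta|^2)\|h\|^2.\tag{10}$$

Suppose that $(h_0,\zeta h_0)\in\mathcal V$. Then any multiple of $h_0$ can be added to $h$ in (10) without changing $e$. If $|s_0-\zeta|<r$, this forces $h_0=0$. If $|s_0-\zeta|=r$, it forces $h_0\perp H_0$. In both cases $\Pi h_0=0$, so $Te=\Pi h$ defines an operator $T$ on $H_0$.

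Let $\|e\|=1$ and $\tau=\langle Te,e\rangle=\langle h,e\rangle$. Since $|\tau|\le\|h\|$, inequality (10) gives
$$|1-(s_0-\zeta)\tau|\ge r|\tau|.\tag{11}$$
Thus $\tau\mapsto\zeta+1/\tau$ maps the numerical range of $T$ into $\mathcal K_\zeta$. Write $\Phi^\sharp(\tau)=\Phi(\zeta+1/\tau)$ and define
$$\theta(\Phi)=\Phi^\sharp(T)\,\Pi+\Phi(\zeta)(I-\Pi).$$
This is a unital homomorphism, and the first property follows from [6].

For $\Phi(\lambda)=(s-\lambda)^{-1}$ we have $\Phi^\sharp(\tau)=\tau/((s-\zeta)\tau-1)$. Also
$$sh-h'=\big((s-\zeta)T-I\big)e+(s-\zeta)(I-\Pi)h.$$
Hence $L(s)(sh-h')=Te+(I-\Pi)h=h$. □

### 4.3 Local Continuation

#### 4.3.1 Preliminaries

Let $\varepsilon=\delta/100$ and $S=\{s:\operatorname{dist}(s,\infty)\ge\delta/4\}$. Choose a maximal family of points $z_a\in S$ at mutual distances at least $\varepsilon$. Let $U_a^t$ be the cap with center $z_a$ and radius $t\varepsilon$. There are at most $C\delta^{-2}$ indices $a$. The caps $U_a^1$ cover $S$, and the caps $U_a^6$ have bounded overlap.

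On $U_a^6$, the quantity $1+|s|^2$ is comparable with $1+|z_a|^2$. A spherical length $t\varepsilon$ in this cap therefore corresponds to a Euclidean length comparable with $t\rho_a$, where
$$\rho_a=\varepsilon(1+|z_a|^2).$$
Overlapping caps have comparable values of $\rho_a$.

Call the index $a$ *trivial* if $U_a^6\subset\mathcal K$. For any other index, regularity provides a point $\zeta$ as in Section 4.2 such that
$$\mathcal K_\zeta\cap U_a^6=\mathcal K\cap U_a^6.\tag{12}$$
We write $\mathcal K_a$, $\theta_a$ and $L_a$ for the corresponding objects.

Our estimates deteriorate near $\partial\mathcal K$ by the factor
$$\ell(s)=\max\{1,\ \varepsilon/\operatorname{dist}(s,\partial\mathcal K)\}.$$
The next lemma shows that this is harmless on average.

**Lemma 5** *The spherical mean of $\log\ell$ over any cap of radius $\varepsilon$ contained in some $U_a^4$ is at most $C$.*

**Proof** Let $\Gamma\subset\mathbb C$ be closed and convex. The part of $\partial\Gamma$ in $|s|\le R$ has Euclidean length at most $2\pi R$. Summing over dyadic annuli shows that $\partial\Gamma$ has spherical length at most $C$. The set $\partial\Gamma\cup\{\infty\}$ has at most two components, so its spherical $\eta$-neighborhood has area at most $C\eta$. Every Möbius map is an affine map followed by a rotation. The same bound therefore holds for the boundary of any Möbius image of $\Gamma\cup\{\infty\}$.

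If $a$ is trivial, then $\ell=1$ on $U_a^4$. Otherwise $\mathcal K_a$ is such a Möbius image, because each inequality (11) defines a closed disk or a closed half-plane. So is $(\mathcal K_a-z_a)/\rho_a$. This rescaling maps $U_a^6$ into $|s|\le C$, where the Euclidean and spherical metrics are comparable. By (12), the set $\{s\in U_a^4:\ell(s)>t\}$ thus has spherical area at most $C\varepsilon^2/t$ for $t\ge1$. Integrating against $dt/t$ proves the lemma. □

#### 4.3.2 Continuation Across the Boundary

The function $q$ has poles outside $\mathcal K$. We remove them, one cap at a time, with Vitushkin's localization operator from rational approximation [8].

**Lemma 6** *There are holomorphic functions $q_a:U_a^5\to H^m$, equal to $q$ when $a$ is trivial, such that for $s\in U_a^4$*
$$\rho_a\|q_a(s)-q(s)\|\le C\ell(s)\qquad\text{if }s\in\operatorname{int}\mathcal K,\tag{13}$$
$$\rho_a\|L_a(s)\|+\rho_a\|q_a(s)+L_a(s)y\|\le C\ell(s)\qquad\text{if }s\notin\mathcal K.\tag{14}$$

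**Proof** Multiplying $G$ by a cutoff function gives a smooth $\tilde G$ on $\mathbb S$ with $\|\tilde G\|\le2$, equal to $G$ on an open set $O\supset\mathcal K$. We take $O$ free of poles of $G$, $q$ and $p$. No bound on the derivatives of $\tilde G$ will be needed.

Let $a$ be non-trivial. Choose a smooth $\chi$ with values in $[0,1]$, compactly supported in $U_a^6$, equal to $1$ on $U_a^5$, and with $|\bar\partial\chi|\le C/\rho_a$. With integration against Euclidean area in $\lambda$, define
$$G_a(s)=\frac1\pi\iint\frac{\chi\,\bar\partial\tilde G}{s-\lambda}=\chi(s)\tilde G(s)-\frac1\pi\iint\frac{\tilde G\,\bar\partial\chi}{s-\lambda}.$$
The second expression comes from the Cauchy-Pompeiu formula, and shows that $\|G_a\|\le C$ on $\mathbb S$. The first gives $\bar\partial G_a=\chi\bar\partial\tilde G$, which is supported in a compact subset of $U_a^6\setminus O$. By (12), $G_a$ is holomorphic on $O$ and near $\mathcal K_a$. Moreover $\tilde G-G_a$ is holomorphic on $U_a^5$.

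Let $D_s(\lambda)=(G_a(s)-G_a(\lambda))/(s-\lambda)$, and set
$$q_a(s)=\begin{cases}q(s)-\theta_a(D_s)x,&s\in U_a^5\cap O,\\[2pt] L_a(s)\big[(\tilde G-G_a)(s)\,x+\theta_a(G_a)x-y\big],&s\in U_a^5\setminus\mathcal K.\end{cases}$$
Both expressions are holomorphic. Where both apply, (6) and (9) give $q(s)=L_a(s)(G(s)x-y)$, and multiplicativity gives $\theta_a(D_s)=L_a(s)(G_a(s)-\theta_a(G_a))$. Hence the two expressions agree.

For $s\in U_a^4\setminus\partial\mathcal K$, the Euclidean disk of center $s$ and radius $c\rho_a/\ell(s)$ lies in $U_a^5\setminus\partial\mathcal K$. If $s\in\operatorname{int}\mathcal K$, then $G_a$ is holomorphic in this disk. The bound $\|D_s\|\le C\ell(s)/\rho_a$ is clear outside the disk, and holds inside it by the maximum principle. Lemma 4 now gives (13).

If $s\notin\mathcal K$, the disk does not meet $\mathcal K_a$, so $\|L_a(s)\|\le C\ell(s)/\rho_a$. The second expression for $q_a$ then gives (14). □

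#### 4.3.3 Residuals

Equip $H^m\times H^m$ with the norms
$$\|(h,h')\|_a^2=\rho_a^2\|h\|^2+\|h'-z_ah\|^2.$$
For any $s\in U_a^4$, this norm is comparable with $\rho_a\|h\|+\|h'-sh\|$. In particular, the norms attached to overlapping caps $U_a^4$ and $U_b^4$ are comparable.

Let $w_a(s)$ be the distance, in the norm $\|\cdot\|_a$, from $(q_a(s),\,sq_a(s)+y)$ to $\mathcal V^m$. It is the norm of a holomorphic function with values in the quotient space. Therefore
$$u_a=\log(1+w_a)$$
is continuous and subharmonic on $U_a^5$.

**Lemma 7** *On $U_a^4\cap\operatorname{int}\mathcal K$ we have $w_a\le C\ell$. On $(U_a^4\cap U_b^4)\setminus\partial\mathcal K$ we have*
$$\rho_a\|q_a-q_b\|\le C\ell\,(1+w_b),\qquad u_a\le u_b+\log(C\ell).\tag{15}$$

**Proof** By (6),
$$(q_a,\ sq_a+y)-(q,p)=\big(q_a-q,\ s(q_a-q)+Gx\big).$$
The first claim follows from (4) and (13).

On $\operatorname{int}\mathcal K$, the first inequality of (15) also follows from (13). For $s\notin\mathcal K$, write
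$$(q_b,\ sq_b+y)=(h,h')+(e,e'),\qquad(h,h')\in\mathcal V^m,\qquad\|(e,e')\|_b=w_b.$$
Then $y=(h'-sh)+(e'-se)$, and (9) gives
$$q_b+L_ay=e+L_a(e'-se).$$
By (14), we obtain $\rho_a\|q_b+L_ay\|\le C\ell w_b$. Comparing with the bound on $q_a+L_ay$ in (14) proves the first inequality.

Finally, the pairs defining $w_a$ and $w_b$ differ by $(q_a-q_b,\,s(q_a-q_b))$. Hence $w_a\le Cw_b+C\rho_a\|q_a-q_b\|$, which proves the second inequality. □

### 4.4 Global Estimate

**Lemma 8** *We have $\|y\|\le\delta^{-C/\delta^2}$.*

**Proof** *Step 1: an approximate mean value inequality.* Let $M\psi(z)$ denote the spherical mean of a function $\psi$ over the cap of center $z$ and radius $\varepsilon$. A subharmonic function satisfies $\psi\le M\psi$, as one sees by rotating $z$ to the origin.

Put $u(s)=\min\{u_a(s):s\in U_a^4\}$ and $v=Mu$. The function $u$ is bounded, so $v$ is continuous on $\bigcup_aU_a^3$. By (15),
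$$u\le u_a\le u+\log(C\ell)\qquad\text{almost everywhere on }U_a^4.\tag{16}$$
Given $z\in S$, choose $a$ with $z\in U_a^1$. Using (16) and Lemma 5, we get
$$v(z)\le Mu_a(z)\le MMu_a(z)\le Mv(z)+C_1,\tag{17}$$
with $C_1$ absolute. If moreover $\operatorname{dist}(z,\infty)\le\delta/2$, the cap of radius $\varepsilon$ about $z$ lies in $\operatorname{int}\mathcal K$, and $\ell=1$ there. Lemma 7 then gives $v(z)\le C$.

*Step 2: a barrier.* Let $\varphi(s)=\log(1+|s|^2)$. A rotation taking $z\in S$ to the origin changes $\varphi$ by a function that is harmonic on the cap of radius $\varepsilon$. Hence
$$M\varphi(z)-\varphi(z)=M\varphi(0)\ge c_1\varepsilon^2,$$
with $c_1$ absolute. By (17), the function $\psi=v+2C_1\varphi/(c_1\varepsilon^2)$ satisfies $\psi<M\psi$ on $S$.

If $\operatorname{dist}(z,\infty)>\delta/2$, the cap of radius $\varepsilon$ about $z$ lies in $S$, so $z$ cannot maximize $\psi$ over $S$. The maximum over the compact set $S$ is therefore attained at a point where $v\le C$. Since $0\le\varphi\le C\log(1/\delta)$ on $S$, it follows that
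$$v\le\Lambda:=C\delta^{-2}\log(1/\delta)\qquad\text{on }S.$$

*Step 3: gluing.* Let $s\in S\cap U_a^2\cap U_b^2$. The function $\log\|q_a-q_b\|$ is subharmonic or identically $-\infty$. By (15), (16) and Lemma 5,
$$\log\big(\rho_a\|q_a(s)-q_b(s)\|\big)\le v(s)+C\le\Lambda+C.\tag{18}$$

Choose smooth functions $\chi_a$, compactly supported in $U_a^2$, with $\sum_a\chi_a=1$ near $S$ and $|\bar\partial\chi_a|\le C/\rho_a$. Define $\hat q=\sum_a\chi_aq_a$ near $S$, and $\hat q=q$ on the cap of radius $3\delta/4$ about $\infty$. These definitions agree, because $a$ is trivial whenever $U_a^2$ meets that cap.

Outside $S$ we have $\bar\partial\hat q=0$. On $S\cap U_b^2$ we have $\bar\partial\hat q=\sum_a(q_a-q_b)\bar\partial\chi_a$. Each $U_a^2$ has Euclidean area at most $C\rho_a^2$, so (18) gives
$$\iint\|\bar\partial\hat q\|\le C\delta^{-2}e^\Lambda.$$
On the other hand, Green's formula on a large disk and (8) give
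$$\frac1\pi\iint\bar\partial\hat q=\frac1{2\pi\mathrm j}\oint q(s)\,ds=G(\infty)x-y.$$
Therefore $\|y\|\le1+C\delta^{-2}e^\Lambda$. Since $\delta\le1/2$, this has the stated form. □

### 4.5 Main Result

**Theorem 1** *There is an absolute constant $C$ with the following property. If $B$ is $\delta$-regular, then for all $A(s)$ and $N(s)$ as in Section 2, of any size and degree,*
$$\delta^{C/\delta^2}\,\mu\ \le\ \nu\ \le\ \mu.\tag{19}$$

**Proof** Let $(s,v)$ be feasible in (2), and let $\xi$ be the column vector obtained by stacking $v,sv,\dots,s^dv$. Then $X=\xi\xi^\star$ is feasible in (3), with the same cost. Hence $0\le\nu\le\mu$, which settles the case $\mu=0$.

If $\mu>0$, then (4) and Lemma 8 give $\mu/\gamma\le\delta^{-2C/\delta^2}$ whenever $\gamma$ exceeds the cost of a feasible $X$. Let $\gamma$ decrease to $\nu$ and rename $C$. □

**Theorem 2** *There are absolute constants $c,\delta_0>0$ with the following property. For every $\delta\le\delta_0$, there are a $\delta$-regular diagonal description of a finite union of disks and a scalar polynomial $A(s)$ such that, with $N=1$,*
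$$0<\nu\le\delta^{c/\delta^2}\mu.$$

**Proof** Let $r>0$ be small, and let $\omega$ range over the lattice $r(\mathbb Z+\mathrm j\mathbb Z)$. Let $B(s)$ be diagonal, with entries
$$|s-\omega|^2-r^2\quad(|\omega|\le2),\qquad|1-\omega s|^2-r^2|s|^2\quad(2r\le|\omega|\le2).$$
The second family describes the disks $|t-\omega|<r$ in the coordinate $t=1/s$.

*Regularity.* Every point of the plane is within $r/\sqrt2$ of the lattice. So each Euclidean disk of radius $r/4$ centered in $|s|\le1$ lies in one admissible disk. The same holds in the $t$-plane for centers in $3r\le|t|\le1$. It follows that
$$\{|t|\le r\}\subset\mathcal K\subset\{|t|<3r\}.$$
For small $r$, the disks that meet $|t|<10r$ are the dilates by $r$ of a fixed finite configuration. As in case 1 of Lemma 1, every point has a good neighborhood for that configuration. Taking a Lebesgue number and dilating shows that $B$ is $c_0r$-regular, with $c_0$ absolute. We choose $r=\delta/c_0$.

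*A feasible point.* Let $d=\lfloor1/(16r^2)\rfloor$ and $A(s)=s^d$. Then $\mu\ge(3r)^{-2d}$. Take
$$X=\operatorname{diag}\big(i!\,r^{2i}\big)_{i=0}^d.$$
This is the Gram matrix of the monomials in the Bargmann-Fock inner product, for which the adjoint of multiplication by $s$ is $r^2\,d/ds$. For a polynomial $f$ of degree less than $d$, we thus have
$$\|(s-\omega)f\|^2=\|r^2f'-\omega^\star f\|^2+r^2\|f\|^2\ge r^2\|f\|^2.$$
Also $\|sf\|\le r\sqrt d\,\|f\|\le\|f\|/4$. For $|\omega|\le2$, this gives
$$\|(1-\omega s)f\|\ge\|f\|/2\ge r\|sf\|.$$
These two families of inequalities say that $F(X)\succeq0$, and the normalization holds because $X_{00}=1$. Hence $\nu\le d!\,r^{2d}\le1$. For small $\delta$, we conclude that $\nu/\mu\le(3r)^{2d}\le\delta^{c/\delta^2}$. Finally $\nu>0$ by Theorem 1. □

**Remark 1** Let $\Gamma(\delta)$ be the supremum of $\mu/\nu$ over all $\delta$-regular descriptions and all $A$, $N$ with $\mu>0$. The two theorems show that $\log\Gamma(\delta)$ is comparable with $\delta^{-2}\log(1/\delta)$ as $\delta\to0$.

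### 4.6 Dual LMI Formulation

Let $F^D$ be the adjoint of $F$, so that $\operatorname{Trace}F^D(P)X=\operatorname{Trace}PF(X)$. Consider the LMI
$$\mathcal A^\star\mathcal A-\sigma^2\mathcal N^\star\mathcal N\succeq F^D(P),\qquad P\succeq0.\tag{20}$$

**Corollary 1** *Let $B$ be $\delta$-regular, with $B(s_0)\succ0$ for some $s_0\in\mathbb C$, and let $\sigma>0$. If (20) is feasible, the complex stability radius is at least $\sigma$. If (20) is infeasible, it is less than $\delta^{-C/(2\delta^2)}\sigma$, with $C$ as in (19).*

**Proof** Average the matrices $\xi\xi^\star$ from the proof of Theorem 1 over all unit vectors $v$ and over $s$ in a small disk about $s_0$. After normalization, this gives a feasible $X$ with $X\succ0$ and $F(X)\succ0$. Strong duality therefore holds for (3), and the dual optimum is attained. Thus (20) is feasible exactly when $\sigma^2\le\nu$. Since the stability radius is $\sqrt\mu$, both claims follow from (19). □

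## 5 Illustration

In the first two examples, $N=1$.

### 5.1 Three Disks

For $\eta>0$, let $\mathcal D$ be the union of the three disks $|s-\omega|^2<1+\eta$, where $\omega^3=1$. The diagonal description is regular by Lemma 1. If $|s|\le1$, one of the centers satisfies $|s-\omega|^2\le|s|^2-|s|+1\le1$. Hence $\mathcal D$ contains the closed unit disk, and $\mu\ge1$ for $A(s)=s$.

The matrix $X=\operatorname{diag}(1,\eta)$ gives $F(X)=0$, so $\nu\le\eta$. No bound on $\mu/\nu$ in terms of $k$ alone is therefore possible, in contrast with the operator inequality of [2]. The disks barely cover the origin, and this forces $\delta$ to be small.

### 5.2 A Non-Regular Description

Let
$$B(s)=\begin{bmatrix}|s|^2&s^\star+|s|^2\\ s+|s|^2&1\end{bmatrix}.$$
Its $4\times4$ coefficient matrix is non-singular and indefinite, as required in [11]. Since $\det B(s)=|s|^2(1-|1+s|^2)$, the set $\mathcal D^C$ is the disk $|s+1|\le1$.

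For $A(s)=s-a$ with $0<a\le1/10$, we have $\mu=a^2$. Put $b=a^2+3a^3$ and
$$X=\begin{bmatrix}1&a\\a&b\end{bmatrix},\qquad F(X)=\begin{bmatrix}b&a+b\\a+b&1\end{bmatrix}.$$
Then $\det F(X)=a^3-6a^4-a^4(1+3a)^2>0$. So $X$ is feasible, with cost $3a^3$, and $\mu/\nu\ge1/(3a)$. The ratio is unbounded for this fixed description. Theorem 1 thus cannot be extended to all descriptions (1).

### 5.3 Slow and Fast Dynamics

The helicopter example of [11] uses the union of an ellipse and a half-plane whose closures are disjoint. Case 2 of Lemma 1 applies on the ellipse. Case 1 applies on the line, including its point at infinity. Consequently there is one constant $\kappa>0$ such that, for this description, $\kappa\mu\le\nu\le\mu$ for systems of every order and for every weight as in Section 2.

## 6 Conclusion

For regular descriptions, the LMI of [11] estimates the complex stability radius within a factor that is independent of the size and the degree of the polynomial matrix. The logarithm of the worst factor has exact order $\delta^{-2}\log(1/\delta)$. The examples show that the quality of the test depends on the description of the region as well as on the region itself.

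We have not tried to make the constant $C$ small, and the proof does not give numerically useful factors for particular regions. Regularity is sufficient for a finite factor, but we have not shown it to be necessary. In particular, we make no claim for untruncated parabolas, for externally tangent ellipses, or for complements without interior points. A characterization of all descriptions with a finite factor remains to be found.

## Appendix

We prove Lemma 2. Let $g\ge1$ bound the degree of $f$ in each of $s$ and $s^\star$. Put $\varpi=1+|s|^2$ and $e=(-s^\star,1)^T$. Let $E(s)$ be the restriction of
$$\sum_{i=1}^gI_2^{\otimes(i-1)}\otimes ee^\star\otimes I_2^{\otimes(g-i)}$$
to the symmetric tensors in $(\mathbb C^2)^{\otimes g}$. This matrix has size $g+1$ and is of the form (1). Its eigenvalues are $0,\varpi,\dots,g\varpi$. Its kernel is spanned by $w=((1,s)^T)^{\otimes g}$, whose coordinates in the standard orthonormal basis are $\binom gi^{1/2}s^i$.

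For $\tau>0$, let
$$E_\tau=E+\tau\varpi I\succ0,\qquad R_\tau=\tau\varpi^{g+1}E_\tau^{-1}.$$
The determinant of $E_\tau$ is a constant multiple of $\varpi^{g+1}$, so $R_\tau$ is a constant multiple of the adjugate of $E_\tau$. Its entries are therefore polynomials of degree at most $g$ in each of $s$ and $s^\star$. The eigenvalues show that $\operatorname{Trace}R_\tau$ is a constant multiple of $\varpi^g$, and that $R_\tau\to ww^\star$ as $\tau\to0$.

The map $Y\mapsto w^\star Yw$ is a bijection from Hermitian matrices onto real-valued polynomials with these degree bounds. Hence so is $Y\mapsto\operatorname{Trace}YR_\tau$, for small $\tau$. Solve $\operatorname{Trace}YR_\tau=-f$ and add a large multiple of $I$ to $Y$. This gives
$$f=\beta\varpi^g-\sum_{i=0}^gb_i^\star R_\tau b_i$$
for a real constant $\beta$ and constant vectors $b_i$. Stack the $b_i$ into a vector $b$, and set
$$B(s)=\begin{bmatrix}\beta\varpi&\sqrt\tau\,\varpi\,b^\star\\ \sqrt\tau\,\varpi\,b&I_{g+1}\otimes E_\tau(s)\end{bmatrix}.$$
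This matrix is of the form (1). Its lower right block is positive definite, with Schur complement $\varpi^{1-g}f$. Thus $B(s)\succeq0$ exactly when $f\ge0$. If $\{f<0\}$ is bounded and $\nabla f\ne0$ on its boundary, case 2 of Lemma 1 applies at every boundary point. □

## References

[1] O. Bachelier, D. Henrion, B. Pradin and D. Mehdi, "Robust Root-Clustering of a Matrix in Intersections or Unions of Regions", *SIAM Journal on Control and Optimization*, Vol. 43, 2004.

[2] C. Badea, B. Beckermann and M. Crouzeix, "Intersections of Several Disks of the Riemann Sphere as $K$-Spectral Sets", *Communications on Pure and Applied Analysis*, Vol. 8, pp. 37–54, 2009.

[3] R. Baran, P. Pikul, H. J. Woerdeman and M. Wojtylak, "Contractive Realization Theory for the Annulus and Other Intersections of Disks on the Riemann Sphere", *Journal of Functional Analysis*, Vol. 290, Paper 111346, 2026.

[4] A. Ben-Tal and A. Nemirovski, "On Tractable Approximations of Uncertain Linear Matrix Inequalities Affected by Interval Uncertainty", *SIAM Journal on Optimization*, Vol. 12, 2002.

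[5] M. Crouzeix and A. Greenbaum, "Update to: Spectral Sets: Numerical Range and Beyond", arXiv:2609.22460, 2026.

[6] M. Crouzeix and C. Palencia, "The Numerical Range is a $(1+\sqrt2)$-Spectral Set", *SIAM Journal on Matrix Analysis and Applications*, Vol. 38, pp. 649–655, 2017.

[7] Y. Ebihara, K. Maeda and T. Hagiwara, "Generalized S-Procedure for Inequality Conditions on One-Vector-Lossless Sets and Linear System Analysis", *SIAM Journal on Control and Optimization*, Vol. 47, 2008.

[8] T. W. Gamelin, "Uniform Algebras", *Prentice Hall*, 1969.

[9] Y. Genin, R. Ştefan and P. Van Dooren, "Real and Complex Stability Radii of Polynomial Matrices", *Linear Algebra and its Applications*, Vol. 351–352, 2002.

[10] S. Gutman and E. I. Jury, "A General Theory for Matrix Root Clustering in Subregions of the Complex Plane", *IEEE Transactions on Automatic Control*, Vol. 26, pp. 853–863, 1981.

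[11] D. Henrion, O. Bachelier and M. Šebek, "$\mathcal D$-Stability of Polynomial Matrices", *International Journal of Control*, Vol. 74, 2001.

[12] D. Henrion, K. Sugimoto and M. Šebek, "Rank-One LMI Approach to Robust Stability of Polynomial Matrices", *Kybernetika*, Vol. 38, pp. 643–656, 2002.

[13] T. Iwasaki and S. Hara, "Generalized KYP Lemma: Unified Frequency Domain Inequalities with Design Applications", *IEEE Transactions on Automatic Control*, Vol. 50, pp. 41–59, 2005.

[14] S. Jin, "The Numerical Range is a 2-Spectral Set", Preprints.org, manuscript 202607.1919, 2026.

[15] E. Lorist and F. Schwenninger, "A Solution to Crouzeix's Conjecture", arXiv:2608.03841, 2026.

[16] OpenAI, "A Direct Proof of the Complete Crouzeix Inequality", preprint, September 2026.
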